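# Shortest Paths by Graph Reduction Alone: Tight Bounds for Comparison-Based Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an auction algorithm with graph reduction finds a shorter path to a node, it deletes the old incoming arc and passes nothing from that arc to the new one. We ask how fast a label setting method can be if this is all it does. We consider rules that select the next node by comparing labels, and that may learn after each node scan which arcs have been deleted, but not which arc replaced which. For graphs with $n$ nodes, at most $m\ge 2n$ arcs, and nonnegative lengths, we show that the optimal worst-case running time of such a rule is $\Theta\big(n\log n+m(1+\log\log_{m/n}n)\big)$. The upper bound is deterministic and needs no notice of deletions. The lower bound holds for randomized rules that never err. We also settle a question of Bertsekas, Pallottino and Scutellà by showing that their $O(n\min\{m,n\log n\})$ bound for the auction algorithm with graph reduction is tight.

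**Keywords:** shortest path, auction, graph reduction, lazy deletion, lower bound

## 1. Introduction

This paper is about graph reduction, the device by which the auction algorithm for shortest paths [1] was made strongly polynomial [15], [2]. In the form given to it by Bertsekas, Pallottino and Scutellà [2], it keeps one tentative incoming arc for each node that has been reached but not scanned. When a shorter path to the node appears, the old arc is deleted. Whatever had been learned by comparing that arc with others is abandoned, and the prices that depended on it stay out of date until the algorithm runs into them. A Fibonacci heap [11] treats the same event in the opposite way: its decrease-key operation lets the new arc inherit the comparisons won by the old one. This gives Dijkstra's method a running time of $O(m+n\log n)$ on graphs with $n$ nodes and $m$ arcs.

We ask how much is lost by relying on deletion alone. Call a rule for selecting the next node *blind* if it works by comparing labels, and can find out after each scan which arcs have been deleted, but not which arc replaced which. The algorithms of [2], started from zero prices, are blind. So is the common implementation of Dijkstra's method that inserts a new heap entry for each improvement and skips obsolete entries. We show that, for nonnegative lengths and $m\ge 2n$, the optimal worst-case running time of a blind rule is

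$$\Theta(n\log n+m\Lambda),\qquad\text{where }\ \Lambda=1+\log\frac{\log n}{\log (m/n)}. \tag{1}$$

Thus deletion alone matches the Fibonacci heap when $m=O(n\log n/\log\log n)$, and when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. In between it loses a factor of at most $\log\log n$, and for $m=n\log n$ this loss is unavoidable. For $m$ of that order, the loss persists even if each new arc may inherit $(1-\epsilon)\log\log n$ bits from the arc it replaces.

Our algorithms discover deletions only by testing the arcs they happen to meet, as some practical queues do [19]. For rules of this kind, the best earlier bounds we know of are $O(n^2)$ from [2] and those given by the lazy deletion of Cheriton and Tarjan [7]. The latter are still of order $\log n$ per arc when $m\le n^{2-\epsilon}$. Under arbitrary deletions, updates with $o(\log n)$ comparisons force a nearly linear worst-case cost for finding the minimum [4]. The deletions made by graph reduction are not arbitrary, however. The Appendix of [2] shows, using a lemma of Galil and Naamad [12], that they mislead the auction algorithm only $O(n\log n)$ times. Our upper bound extends that observation to all levels of a tournament.

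The closest data structure is the lazy partition heap of Brodal, Iacono, Rysgaard and Wild [5], which derives from [16]. It performs a decrease-key as a removal followed by an insertion. Provided it is notified of every deletion, it is a blind rule with running time $O(m\log\log n+n\log n)$. As noted in [5], the lower bounds of Fredman [10] and of Iacono and Özkan [14] do not apply to it, since they concern particular classes of heap-ordered structures. Our lower bound does apply, because it restricts only the information given to a rule and not the way it is stored. Hollow heaps [13] also use lazy deletion, but they pass children from the old entry to the new one, and are not blind. Nor are the methods, such as [8], that avoid scanning nodes in order of distance. The bound (1) concerns blind rules, and is not a new bound for the unrestricted shortest path problem.

Section 2 defines blind rules and relates them to the auction algorithm. Section 3 gives an $O(m\log\log n+n\log n)$ algorithm, and Section 4 a faster one for dense graphs. Section 5 proves the lower bound, with a coding argument that is deferred to the Appendix. In Section 6, a similar family of graphs shows that the estimate of [2] for the number of failed extension cycles cannot be improved, a question left open there.

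## 2. Graph Reduction and Blind Selection

We are given a directed graph with $n$ nodes and at most $m$ arcs, where $2n\le m\le n(n-1)$. There is at most one arc $(i,j)$ for each ordered pair of nodes, and it has length $a_{ij}\ge0$. We call $i$ its tail and $j$ its head. Every node is reachable from the origin, node 1. We write $d=m/n$, and $\log$ denotes the logarithm to base 2.

Each node $j$ has a label $u_j$. Initially $u_1=0$, the other labels are infinite, and the origin is the only *tree node*. The computation consists of $n-1$ stages.

*Typical Stage*

**Step 1: (Scan)** Let $i$ be the newest tree node. Examine its outgoing arcs $(i,j)$ in the order in which they are stored. If $j$ is a tree node or $u_i+a_{ij}\ge u_j$, drop the arc. Otherwise set $u_j:=u_i+a_{ij}$. The arc then *enters* and becomes *live*, with *key* $\kappa(i,j)=u_i+a_{ij}$. The previous live arc into $j$, if any, is deleted and is said to be *replaced*.

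**Step 2: (Selection)** Select a live arc of minimum key. It becomes a *tree arc*, and its head becomes a tree node.

Live arcs are the border arcs of [2]. An arc that has been replaced or selected is *dead*. We number the arcs $1,2,\ldots$ in their order of entry and identify each with its number. The scans take $O(m)$ time in all, so only Step 2 is at issue.

A *blind rule* is a procedure for Step 2. It is called after each scan is complete, and it keeps its memory between calls. It knows $n$, $m$, and the numbers of the arcs that have just entered. It may compare the keys of any two arcs that have entered, live or dead, and it may test whether an arc is live. It has no other access to keys or to heads. It must select correctly on every instance and, if randomized, for every outcome of its random choices.

For upper bounds we count all operations. For lower bounds we count only key comparisons, so the rule may be assumed to know the set of arcs replaced in each scan.

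*The Auction Algorithm*

The auction algorithm with graph reduction [2] maintains a path $P$ from the origin and prices $p_i$, which we take to be zero initially. They satisfy $p_i\le a_{ij}+p_j$ on all remaining arcs, with equality on $P$. A node is scanned when it first becomes the terminal node of $P$.

If the terminal node $i$ has no outgoing arcs left, it is removed from $P$ and from the graph. If $p_i<\min_j\{a_{ij}+p_j\}$, then $p_i$ is raised to this minimum and $i$ leaves $P$, unless it is the origin. This is a *contraction*. Otherwise $P$ is *extended* along a minimizing arc. The algorithm stops when all nodes have been on $P$. A maximal run of extensions that ends at a previously scanned node is a *failed extension cycle*.

For a tree node $i$ still in the graph, put $\pi_i=u_i+p_i$. Adding the price conditions along the tree path to $i$ gives

$$p_1\le\pi_i,\qquad\text{with equality if } i\in P. \tag{2}$$

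Unscanned nodes have price zero. Hence $p_1$ never exceeds a live key, and a node $j$ is scanned when $p_1=u_j$. The algorithm therefore carries out the stages above.

Moreover, $u_i+a_{ij}+p_j$ equals $\kappa(i,j)$ for a live arc and $\pi_j$ for a tree arc. By induction, every value taken by a $\pi_i$, apart from the initial $\pi_1=0$, is the key of some arc. The choices between contractions and extensions are thus made by key comparisons, and the algorithm is a blind rule. The same holds for the two $O(n^2)$ variants in [2].

## 3. The Tournament Algorithm

The auction algorithm moves along the shortest path tree, whose shape it does not control; see [6] for another way of avoiding these moves. We use instead a balanced tree on the arcs, taken in their order of entry.

Let $H=\lfloor\log m\rfloor$. A *block* of height $h$ is a set of arcs of the form $\{(l-1)2^h+1,\ldots,l2^h\}$. It is *formed* once its last arc has entered. If $h\ge1$, its two halves are its *children*. A formed block whose parent has not been formed is a *root*. There is at most one root of each height $0,\ldots,H$.

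Each block $B$ has a *candidate*, which is either an arc of $B$ or empty. Its *price* $p(B)$ is the key of the candidate, or $\infty$ if the candidate is empty. A new block of height 0 takes its only arc as candidate. Any other new block takes the candidate of its cheaper child, with ties always going to the first child. A block is *stale* if its candidate is a dead arc.

*Repair of a Stale Block*

**Step 1: (Height Zero)** If the block has height 0, make its candidate empty and return.

**Step 2: (Extension)** As long as the cheaper child is stale, repair that child.

**Step 3: (Contraction)** Adopt the candidate of the cheaper child and return.

To make a selection, the *tournament algorithm* forms the new blocks and then repairs the cheapest root for as long as the cheapest root is stale. It selects the candidate of the root that is then cheapest. A stale child that is not the cheaper one is left alone, and the analysis depends on this.

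The following properties are immediate by induction on height.

(a) A block of positive height that is not under repair has the candidate of its cheaper child. Prices never decrease, and $p(B)$ is at most the key of every live arc of $B$. Hence the selection is correct.

(b) A repaired block is not stale again before the current selection ends. Hence a block is repaired at most once per stage, and a repair takes $O(1)$ time apart from its recursive calls.

(c) A repair that starts with candidate $e$ empties the block $\{e\}$. We say that it *discards* $e$. Each arc is discarded by at most one repair at each height, and by at most one repair of a root.

We maintain the cheapest root in a fixed binary tournament on the $H+1$ heights. There are at most $2m$ blocks and at most $m$ repairs of roots, so this takes $O(m\log\log n)$ time. It remains to count the repairs.

*Estimate of the Number of Repairs*

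The *clock* is the number of arcs that have entered so far. For a replaced arc $e$, let $e^+$ be the arc that replaced it, and let $x(e)$ be the clock when its head becomes a tree node. Then $e<e^+\le x(e)\le m$. Define the *jump* of $e$ by

$$J(e)=\frac{x(e)-e+1}{x(e)-e^++1}.$$

The next proposition plays the part that the Galil–Naamad lemma plays in [2]. Logarithmic accounting of this kind is familiar from the analysis of path compression [18].

PROPOSITION 1. *(a) The sum of $\log J(e)$ over all replaced arcs is at most $n\log m$.*

*(b) Let $B$ be a nonempty set of arcs with numbers at most $t_0$. Suppose that $B$ is visited in the selections of $r$ different stages, at clock values $t_1\le\cdots\le t_r$ with $t_1\ge t_0$, and that an arc $e_l\in B$ is associated with visit $l$. Suppose also that, for some integer $\delta\ge0$:*

*(i) $e_l$ is live at visit $l-1$, for $l\ge2$;*

*(ii) the head of $e_l$ is a tree node at visit $l+\delta$, for $l\le r-\delta$.*

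*Then, for every $R>1$, the number of $l$ for which $e_l$ is a replaced arc with $J(e_l)\le R$ is at most*

$$(\delta+1)\left(1+\frac{\ln m}{\ln\big(R/(R-1)\big)}\right). \tag{3}$$

PROOF. (a) The product of the jumps of the arcs with a given head telescopes, and is at most $m$.

(b) Put $y_l=t_l-t_0+1$, so that $1\le y_1\le\cdots\le y_r\le m$. Let $2\le l\le r-\delta$, and suppose that $e=e_l$ is replaced. By (i) we have $e^+\ge t_{l-1}+1$, and by (ii) we have $x(e)\le t_{l+\delta}$. Since $e\le t_0$,

$$J(e)=1+\frac{e^+-e}{x(e)-e^++1}\ \ge\ 1+\frac{y_{l-1}}{y_{l+\delta}-y_{l-1}}.$$

Thus $J(e)\le R$ implies $y_{l+\delta}/y_{l-1}\ge R/(R-1)$. The ratios $y_{l+\delta}/y_{l-1}$, for $2\le l\le r-\delta$, are all at least 1, and their product is at most $m^{\delta+1}$. At most $\delta+1$ indices lie outside this range, and (3) follows. □

We want to take the repairs of a block as its visits. A block may be repaired long before the head of its candidate is scanned, so condition (ii) needs proof.

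PROPOSITION 2. *The repairs of any block, with the arcs they discard, satisfy conditions (i) and (ii) with $\delta=H$.*

PROOF. The arc $e_l$ is the candidate with which the block left its previous repair, so (i) holds.

Let a block $B$ of height $h$ be repaired in stages $\sigma_1<\sigma_2<\cdots$, and let $p=\kappa(e_l)$ be its price just before repair $l$. We claim that if repair $l+H-h$ takes place, then in the selection of some stage $\sigma$ with $\sigma_l\le\sigma\le\sigma_{l+H-h}$, all live keys are at least $p$.

We use downward induction on $h$. If $B$ is a root in stage $\sigma_l$, as it must be when $h=H$, then it is the cheapest root and we may take $\sigma=\sigma_l$. Otherwise $B$ is the cheaper child of a block $A$ under repair. Prices never decrease, so $A$ leaves this repair with a price $p'\ge p$. The next $H-h$ repairs of $B$ occur within $H-h$ distinct later repairs of $A$. The first repair of $A$ after stage $\sigma_l$ starts with price $p'$, and at least $H-h-1$ more follow it by stage $\sigma_{l+H-h}$. The induction hypothesis for $A$ now gives the claim.

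The arc $e_l$ is dead in the selection of stage $\sigma$. If its head were not yet a tree node, that node would have a live incoming arc with key smaller than $p$, contrary to the claim. This proves (ii). □

We divide the repairs at height $h$ into three classes, according to the arc discarded.

(1) *A tree arc.* There are at most $n$ such repairs at each height, and $O(n\log n)$ in all.

(2) *A replaced arc $e$ with $J(e)>2^{h/2}$.* A given arc qualifies at no more than $1+2\log J(e)$ heights. By Prop. 1(a), there are at most $m+2n\log m$ such repairs in all.

(3) *Any other replaced arc.* Here $h\ge1$, since $J(e)>1$. Apply Prop. 1(b) to each of the at most $m/2^h$ blocks of height $h$, with $R=2^{h/2}$. Since $\ln(R/(R-1))\ge1/R$ and $\ln m\le H+1$, the number of these repairs at height $h$ is at most

$$\frac{m}{2^h}(H+1)\big(1+2^{h/2}\ln m\big)\le 2m(H+1)^2\,2^{-h/2}.$$

These bounds sum to $O(m)$ over $h>4\log(H+1)$. At each lower height there are at most $m$ repairs, by property (c).

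Adding the three classes, we obtain the following.

PROPOSITION 3. *The tournament algorithm is a deterministic blind rule with running time $O(m\log\log n+n\log n)$.*

The only property of the keys that we used is that an arc has a larger key than its replacement. The same bound therefore holds when the tournament is used in Prim's minimum spanning tree algorithm.

## 4. An Algorithm for Dense Graphs

If $d<\log^6m$, then $\Lambda=\Theta(\log\log n)$ and Prop. 3 gives the upper bound in (1). We now assume that $d\ge\log^6m$. In this range one level of blocks is enough, provided the blocks are partially sorted as in Yao's spanning tree algorithm [20].

Let $b=\lceil\log^2m\rceil$, and let $q$ be the least power of 2 with $q\ge\log m/\log d$. Then $q\le2\log m$ and $\log q=O(\Lambda)$.

The *packet algorithm* cuts the arcs that enter in each scan into *packets* of $b$ arcs, of which the last may be smaller. There are at most $m/b+n$ packets. By $\log q$ rounds of linear-time median finding [3], each packet is split into at most $q$ *groups* of at most $\lceil b/q\rceil$ arcs, so that no key in a group exceeds a key in a later group. This takes $O(m\Lambda)$ time in all.

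The first candidate of a packet is an arc of minimum key. The packets are kept in a binary heap ordered by price, and inserting them takes $O(m)$ time. Selection proceeds as before, with packets in place of roots. To repair a packet, we pass through its groups in order, removing dead arcs, until we have processed a group that contains a live arc. A live arc of minimum key in that group becomes the candidate. If there is no such group, the packet leaves the heap. Apart from $O(1)$ time per removed arc, a repair takes $O(b/q+\log m)=O(b/q)$ time.

Associate each repair with the old candidate; these arcs are distinct. A packet is repaired only when its price is at most every live key, and then the head of its dead candidate is a tree node. Hence Prop. 1(b) applies with $\delta=0$.

Take $R=1+d^{-1/2}$, so that $R/(R-1)>\sqrt d$. Each packet has at most $1+2\log m/\log d\le3q$ repairs associated with replaced arcs of jump at most $R$. Since $\log R\ge d^{-1/2}$, Prop. 1(a) shows that at most $n\sqrt d\log m$ arcs have a larger jump. At most $n$ repairs are associated with tree arcs. The total time for repairs is therefore

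$$O(m)+\Big(3q\big(\tfrac mb+n\big)+n\sqrt d\log m+n\Big)\,O\big(\tfrac bq\big)=O\big(m+n\sqrt d\log^3m\big)=O(m),$$

where the last step uses $\log^3m\le\sqrt d$. Together with Prop. 3, this proves the next proposition.

PROPOSITION 4. *There is a deterministic blind rule with running time $O(n\log n+m\Lambda)$.*

## 5. A Lower Bound for Blind Rules

We construct graphs in which each scan produces arcs of many different lifetimes, in random order. Just before an arc is replaced, the rule must have evidence that its key is not the smallest. We show that such evidence nearly determines the lifetime of the arc, so the rule has to learn the lifetimes before the deletions reveal them.

It costs little to treat a more general model. A rule *with $\beta$-bit tags* may write $\beta$ bits on any live arc during a selection. Each entering arc arrives with the tag of the arc that it replaces, or with zeros if there is none. Blind rules are the case $\beta=0$.

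*The Instances*

Let $w$ and $S$ be positive integers with $w2^S\le n/2$, and put $k=wS$. Define

$$\lambda_s=2^{\lfloor(s-1)/w\rfloor},\qquad g_0=1,\qquad g_s=g_{s-1}+\lambda_s\qquad(s=1,\ldots,k).$$

Each of the values $1,2,\ldots,2^{S-1}$ is taken by $w$ of the $\lambda_s$. Consequently

$$g_s\le2w\lambda_s\quad(s\ge1),\qquad\text{and in particular}\quad g_k\le n/2. \tag{4}$$

The nodes are $1,\ldots,n$. Whenever $0\le s\le k$ and $i+g_s\le n$, there is an arc $(i,i+g_s)$ of *type* $s$ and length $g_s+s/(k+1)$. There are at most $(k+1)n$ arcs, and those of type 0 form the shortest path tree.

For convenience, add 1 to all labels and keys. Then node $i$ is scanned in stage $i$ with label $i$, and its arc of type $s$ has key

$$i+g_s+\frac{s}{k+1}.$$

All keys are distinct, and stage $\tau$ selects the arc $(\tau,\tau+1)$, whose key is $\tau+1$. The arcs into a node are examined in order of decreasing type, and hence of decreasing key. So every arc enters, and *an arc with tail $i$ and type $s\ge1$ is replaced in the scan of stage $i+\lambda_s$*.

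Call an arc *hidden* if its type is positive and its tail is at most $n-g_k$. There are $M=k(n-g_k)\ge kn/2$ hidden arcs. Each node $i\le n-g_k$ stores its arc of type 0 first, followed by its $k$ hidden arcs in an independent, uniformly random order. The other nodes store their arcs in order of type.

PROPOSITION 5. *On these instances, the expected number of comparisons made by a rule with $\beta$-bit tags is at least*

$$\max\left\{M,\ \frac M2\log\frac{S}{36(5+\log w)}-\frac{\beta(k+1)n}{2}\right\}.$$

The proof is given in the Appendix. The main result follows by choosing $w$ and $S$.

PROPOSITION 6. *For $2n\le m\le n(n-1)$ and sufficiently large $n$, every blind rule makes $\Omega(n\log n+m\Lambda)$ expected comparisons on some graph with $n$ nodes, at most $m$ arcs, and positive lengths. Hence the bound of Prop. 4 is optimal among blind rules.*

PROOF. On a star centered at the origin the rule sorts $n-1$ keys, which requires $\Omega(n\log n)$ expected comparisons. This suffices if $d\le\sqrt{\log n}$, since then $m\Lambda=O(n\log n)$.

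If $\sqrt{\log n}<d\le\sqrt n$, take $S=\lfloor\min\{d,\log n\}/4\rfloor$ and $w=\lfloor d/(2S)\rfloor$. Then $w2^S\le n^{3/4}\le n/2$ and $d/4\le k\le d/2$. So there are at most $m$ arcs, and $M\ge m/8$. The ratio $S/(5+\log w)$ is $\Omega(\sqrt{\log n})$ when $d\le\log n$, because then $w\le4$. It is $\Omega(\log n/\log d)$ when $d>\log n$. In both cases its logarithm is at least $\Lambda/2-O(1)$, and Prop. 5 gives the bound $M\max\{1,\Lambda/4-O(1)\}=\Omega(m\Lambda)$.

If $d>\sqrt n$, then $\Lambda<2$. Taking $S=1$ and $w=\lfloor d/4\rfloor$ gives at most $m$ arcs and $M=\Omega(m)$. □

For rules with tags, take $w=1$ and $S=\lfloor(\log n)/2\rfloor$. Then $(k+1)n=(1+o(1))M$, and Prop. 5 yields the following.

PROPOSITION 7. *Fix $0<\epsilon<1$. A rule with tags of at most $(1-\epsilon)\log\log n$ bits makes at least $(\epsilon/2-o(1))\,m\log\log n$ expected comparisons on some graph with $n$ nodes and $m=\Theta(n\log n)$ arcs.*

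A tag of $O(\log n)$ bits can name the replaced arc, and then a Fibonacci heap can be used. We do not know whether tags of $O(\log\log n)$ bits suffice for $O(m+n\log n)$ time.

## 6. Failed Extension Cycles in the Auction Algorithm

It is proved in [2] that the auction algorithm with graph reduction has $O(\min\{m,n\log n\})$ failed extension cycles and runs in $O(n\min\{m,n\log n\})$ time. Arcs whose spans double from one type to the next attain both bounds. Similar doubling patterns give the classical $n\log n$ examples for path compression [9] and for excluded submatrices [17].

PROPOSITION 8. *For $2n\le m\le n(n-1)$ and sufficiently large $n$, there is an acyclic graph with $n$ nodes, at most $m$ arcs, and positive lengths on which the auction algorithm with graph reduction, started from zero prices, has $\Omega(\min\{m,n\log n\})$ failed extension cycles and $\Omega(n\min\{m,n\log n\})$ iterations.*

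PROOF. Let $N=\lfloor(n-1)/4\rfloor$ and $L=\lfloor\min\{d,\log N\}\rfloor$. Take nodes $r_i,v_i,z_i$ for $i=1,\ldots,N$. The remaining nodes, of which there are more than $N$, form a path of unit arcs from the origin to a *hub*. The hub has an arc of length $3i$ to $r_i$ and an arc of length $3i+1$ to $v_i$. There is an arc $(v_i,z_i)$ of length 1.

For $0\le s<L$ and $j=i+2^s-1\le N$, add an arc $(r_i,z_j)$ of type $s$ and length

$$3(j-i)+2+\frac{s+1}{L+1}.$$

There are at most $n+LN\le m$ arcs, and no added arc lies on a shortest path from the origin.

Subtract the distance of the hub from all labels and keys, and from $p_1$, which we call the *time*. The nodes $r_i$, $v_i$ and $z_i$ are reached at times $3i$, $3i+1$ and $3i+2$, and the algorithm stops at time $3N+2$. The added arcs into $z_j$ are examined in order of decreasing key, and before $(v_j,z_j)$, so all of them enter.

Fix $i\le N/2$. The node $r_i$ has arcs of all $L$ types, with keys

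$$\kappa_s=3(i+2^s)-1+\frac{s+1}{L+1}<3N.$$

The arc of type 0 is replaced at time $3i+1<\kappa_0$. For $s\ge1$, the arc of type $s$ is replaced when $r_{i+2^{s-1}}$ is scanned. This happens at time $3(i+2^{s-1})$, strictly between $\kappa_{s-1}$ and $\kappa_s$.

The contraction after the scan of $r_i$ sets $\pi_{r_i}=\kappa_0$. Suppose that a contraction has set $\pi_{r_i}=\kappa_s$. By (2), the time cannot pass $\kappa_s$ until $r_i$ is terminal again, and this must happen at time $\kappa_s$. No tree arc leaves $r_i$, so it is reached by an extension. Its remaining arcs are then exactly those of type greater than $s$. The extension cycle therefore fails, and either $\pi_{r_i}$ becomes $\kappa_{s+1}$ or, if $s=L-1$, the node is removed.

This gives $L\lfloor N/2\rfloor=\Omega(\min\{m,n\log n\})$ failed cycles, all at different times. The time changes only when $P$ consists of the origin alone, so more than $N$ extensions occur between any two of them. □

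## Appendix

Here we prove Prop. 5. Since the rule never errs, we may fix its random choices and assume that it is deterministic. We show that an instance can be reconstructed from the outcomes of the comparisons and a short note for each hidden arc.

A *chain* is a sequence of arcs $f_0,\ldots,f_r$ such that, for each $l<r$, the rule has compared $f_l$ with $f_{l+1}$ and found $\kappa(f_l)>\kappa(f_{l+1})$.

LEMMA A.1. *Let $e$ be live in the selection of stage $\tau$, and not selected. By the end of this selection there is a chain $e=f_0,\ldots,f_r$ such that $f_0,\ldots,f_{r-1}$ are live, and $f_r$ is either the selected arc or a dead arc with key greater than $\tau+1$.*

PROOF. Suppose not. Let $A$ consist of $e$ and all arcs reachable from it by chains of arcs that are live in this selection. The selected arc is not in $A$. If an arc of $A$ was found to be larger than an arc $f\notin A$, then $f$ is dead and $\kappa(f)<\tau+1$. In that case $\kappa(f)\le\tau+k/(k+1)$.

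Shorten the arcs of $A$ so that their keys keep their relative order and lie strictly between $\tau+k/(k+1)$ and $\tau+1$. Their tails are at most $\tau$, so their lengths stay positive. Each of them is the last arc into its head examined so far, so no test in the first $\tau$ scans changes. The keys selected before stage $\tau$ are at most $\tau$ and remain minimal. Every comparison made so far keeps its outcome.

On the modified instance, the rule therefore sees the same entries, deletions, tags and outcomes. It again selects the arc with key $\tau+1$, although $e$ now has a smaller key. This is a contradiction. □

We now go through the run and *disclose* the hidden arcs. The other arcs count as disclosed from the start. After the selection of stage $\tau$, we repeat the following step as long as some undisclosed arc $e$ is due to be replaced in the next scan.

Let $e$ have tail $i$ and type $s$, so that $\tau+1=i+\lambda_s$. Take a chain $f_0,\ldots,f_r$ from Lemma A.1. Its last arc is disclosed, because it has type 0 or has already been replaced. Let $q\ge1$ be the first index such that $f_q$ is disclosed or has tail greater than $i+\lambda_s/2$. Define the *anchor* $a$ to be the key of $f_q$ if $f_q$ is disclosed, and the tail of $f_q$ otherwise. *Record* the chain $f_0,\ldots,f_q$, and disclose $f_0,\ldots,f_{q-1}$.

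LEMMA A.2. *The type $s'$ of each arc disclosed in this step satisfies*

$$\frac{a-i}{8w}\le\lambda_{s'}\le2(a-i). \tag{A.1}$$

*At most $K=w\lfloor5+\log w\rfloor$ positive types satisfy (A.1).*

PROOF. If the anchor is a key, then $\tau+1\le a<\kappa(e)<i+g_s+1$. If it is a tail, then $i+\lambda_s/2<a\le\tau$. In both cases (4) gives

$$\lambda_s/2\le a-i\le4w\lambda_s. \tag{A.2}$$

Let $l<q$, and let $f_l$ have tail $i'$ and type $s'$. The arc is hidden, so $s'\ge1$. It is live in stage $\tau$, so

$$i'+\lambda_{s'}\ge\tau+1=i+\lambda_s.$$

Since $i'\le i+\lambda_s/2$, we get $\lambda_{s'}\ge\lambda_s/2$. Also $\kappa(f_l)\le\kappa(e)$, and taking integer parts gives $i'+g_{s'}\le i+g_s$. Subtracting the displayed inequality from this one yields $g_{s'-1}\le g_{s-1}$. Hence $s'\le s$ and $\lambda_{s'}\le\lambda_s$.

These two bounds on $\lambda_{s'}$, with (A.2), give (A.1). The ends of the interval in (A.1) have ratio $16w$, so it contains at most $5+\log w$ powers of 2. Each belongs to at most $w$ types. □

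For each recorded chain and each $l<q$, attach a *note* to the first comparison of $f_l$ with $f_{l+1}$. The note states:

(a) whether $l=0$;

(b) whether $l=q-1$, and if so, which kind of anchor is used;

(c) the position of the type of $f_l$ among the types that satisfy (A.1).

There are at most $6K$ possible notes. Every hidden arc is eventually replaced, so it is disclosed exactly once. It is therefore the larger arc in exactly one comparison that carries a note. If $C$ denotes the total number of comparisons, it follows that $C\ge M$.

The *code word* of the instance lists, stage by stage, the tags of the entering arcs and then the comparisons. A comparison is written as one bit for its outcome, one bit telling whether it has a note, and $\lceil\log6K\rceil$ bits for the note if there is one. The length of the code word is at most

$$2C+M\log(12K)+\beta(k+1)n. \tag{A.3}$$

LEMMA A.3. *Different instances have different code words, and no code word is a prefix of another.*

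PROOF. We describe a decoder that reads a code word from left to right, stops at its end, and outputs the instance. The number of arcs entering in each stage is the same in all instances. The decoder therefore knows the tail of every arc, and the type of every arc that is not hidden.

It simulates the rule, taking tags and outcomes from the code word. The simulation tells it which arcs are being compared. It can trace a recorded chain from the note with $l=0$, because each arc is the larger one in at most one comparison with a note. After each selection, it repeatedly takes a completely read chain whose anchor it can evaluate, and recovers the types of $f_0,\ldots,f_{q-1}$ from (A.1) and the notes.

A chain recorded after stage $\tau$ consists of comparisons made by then. Its anchor is either a tail or the key of an arc disclosed before the chain was recorded. By induction on the order of recording, at the end of stage $\tau$ the decoder knows the types of all arcs disclosed so far. These include all arcs replaced in the next scan. It can thus identify that set and continue the simulation.

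After the last stage it has read the whole code word and knows every type. The types determine the instance. □

There are $(k!)^{n-g_k}\ge(k/3)^M$ equally likely instances. By Lemma A.3 and the entropy bound for prefix codes, the expected length of the code word is at least $M\log(k/3)$. Comparing this with (A.3), we obtain

$$2\,\mathrm E[C]\ \ge\ M\log\frac{k}{36K}-\beta(k+1)n.$$

Since $k/K\ge S/(5+\log w)$ and $C\ge M$, Prop. 5 follows.

## References

1. D.P. Bertsekas, "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, vol. 1, pp. 425–447, 1991.
2. D.P. Bertsekas, S. Pallottino, and M.G. Scutellà, "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, vol. 4, pp. 99–125, 1995.
3. M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, and R.E. Tarjan, "Time Bounds for Selection," J. of Comput. Sys. Sci., vol. 7, pp. 448–461, 1973.
4. G.S. Brodal, S. Chaudhuri, and J. Radhakrishnan, "The Randomized Complexity of Maintaining the Minimum," Nordic J. of Computing, vol. 3, pp. 337–351, 1996.
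5. G.S. Brodal, J. Iacono, C.M. Rysgaard, and S. Wild, "Partition-based Simple Heaps," arXiv:2603.01206, 2026.
6. R. Cerulli, P. Festa, and G. Raiconi, "Shortest Path Auction Algorithm Without Contractions Using Virtual Source Concept," Computational Optimization and Applications, vol. 26, pp. 191–208, 2003.
7. D. Cheriton and R.E. Tarjan, "Finding Minimum Spanning Trees," SIAM J. on Computing, vol. 5, pp. 724–742, 1976.
8. R. Duan, X. Mao, X. Shu, and L. Yin, "A Faster Directed Single-Source Shortest Path Algorithm," arXiv:2602.07868, 2026.
9. M.J. Fischer, "Efficiency of Equivalence Algorithms," in Complexity of Computer Computations, Plenum Press, New York, pp. 153–167, 1972.
10. M.L. Fredman, "On the Efficiency of Pairing Heaps and Related Data Structures," J. ACM, vol. 46, pp. 473–501, 1999.
11. M.L. Fredman and R.E. Tarjan, "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms," J. ACM, vol. 34, pp. 596–615, 1987.
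12. Z. Galil and A. Naamad, "An $O(EV\log^2V)$ Algorithm for the Maximal Flow Problem," J. of Comput. Sys. Sci., vol. 21, pp. 203–217, 1980.
13. T.D. Hansen, H. Kaplan, R.E. Tarjan, and U. Zwick, "Hollow Heaps," arXiv:1510.06535, 2015.
14. J. Iacono and Ö. Özkan, "A Tight Lower Bound for Decrease-Key in the Pure Heap Model," arXiv:1407.6665, 2014.
15. S. Pallottino and M.G. Scutellà, "Strongly Polynomial Algorithms for Shortest Paths," Ricerca Operativa, vol. 60, pp. 33–53, 1991.
16. B. Sandlund and S. Wild, "Lazy Search Trees," Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020.
17. G. Tardos, "On 0–1 Matrices and Small Excluded Submatrices," J. of Combinatorial Theory, Series A, vol. 111, pp. 266–288, 2005.
18. R.E. Tarjan and J. van Leeuwen, "Worst-Case Analysis of Set Union Algorithms," J. ACM, vol. 31, pp. 245–281, 1984.
19. M. Wimmer, J. Gruber, J.L. Träff, and P. Tsigas, "The Lock-free $k$-LSM Relaxed Priority Queue," arXiv:1503.05698, 2015.
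20. A.C. Yao, "An $O(|E|\log\log|V|)$ Algorithm for Finding Minimum Spanning Trees," Information Processing Letters, vol. 4, pp. 21–23, 1975.
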